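# Searching Doubling Graphs with Adaptive Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent walks on a graph in search of a hidden goal at distance $D$. Every vertex predicts its distance to the goal, and $k$ of the predictions are arbitrarily wrong. For graphs of doubling dimension $\alpha$, Banerjee, Cohen-Addad, Gupta and Li achieved cost $D+2^{O(\alpha)}k^2$ when the graph and the predictions are known in advance. They conjectured that a linear dependence on $k$ is possible, and left the case of an unknown graph open. We prove their conjecture. Our main result is a deterministic algorithm for unknown graphs with cost $D+2^{O(\alpha)}k\log(k+1)$, which needs no knowledge of $D$, $k$ or $\alpha$. It acts greedily whenever it can. Otherwise it looks ahead to a state-dependent depth, governed by a threshold test and a separate budget for each depth. For fixed $\alpha$, its overhead is optimal up to the logarithm.

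## 1 Introduction

Heuristic search methods such as A\* (Hart, Nilsson, and Raphael 1968) and LRTA\* (Korf 1990) steer an agent by an estimate of the remaining distance. If the estimate is exact, one-step greedy moves trace a shortest path. A learned estimate may instead be badly wrong in a few states, and a single such state can stop the greedy agent. Looking further ahead helps, but in an unknown environment the agent must walk to every state it expands.

Banerjee et al. (2023) formalized this setting as *graph searching with predictions*. They measure the distance walked in terms of the optimal distance $D$ and the number $k$ of wrong predictions. In their *planning* problem the graph and the predictions are given. In the harder *exploration* problem both are revealed as the agent moves. They solved exploration on trees, and gave a planning algorithm with overhead $2^{O(\alpha)}k^2$ on graphs of doubling dimension $\alpha$, a class that includes grids of any fixed dimension. They asked for an analogous result for exploration, and conjectured that the planning overhead can be reduced to $2^{O(\alpha)}k$.

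DePavia, Tani, and Vakilian (2024) obtained a linear planning overhead for graphs that embed into a path with bounded distortion. They also gave an exploration bound for arbitrary graphs, which depends on the number of vertices and on the magnitudes of the errors. Table 1 compares these results with ours.

| Source | Problem | Graphs | Cost |
|---|---|---|---|
| Banerjee et al. | exploration | trees | $(1+\delta)D+O(\Delta k/\delta)$ |
| Banerjee et al. | planning | doubling | $D+2^{O(\alpha)}k^2$ |
| DePavia et al. | exploration | all | $D+\mathcal E_1^-+n\,\mathcal E_\infty^+$ |
| Theorem 4.1 | planning | doubling | $D+2^{O(\alpha)}k$ |
| Theorem 4.5 | exploration | doubling | $D+2^{O(\alpha)}k\log(k+1)$ |

*Table 1: Upper bounds on the distance walked. Here $\Delta$ is the maximum degree, $n$ the number of vertices, $\delta>0$ a constant, $\mathcal E_1^-$ the total underestimation, and $\mathcal E_\infty^+$ the largest overestimation.*

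Our approach comes from the adaptive lookahead of Rosenberg et al. (2023). In policy iteration, they observed that a few states determine the rate of progress, so deep lookahead should be reserved for those states. They select them either by a threshold on an approximate value function, or by a budget that applies depth $h$ to a fraction $\theta_h$ of the states. State-dependent depth has also been studied empirically in real-time search (Bulitko et al. 2008). We combine the threshold with the budget. Lookahead at depth scale $s$ runs in a fraction $1/s$ of the rounds, and its outcome is accepted only if it predicts a gain proportional to $s$. The doubling property lets us run it in $2^{O(\alpha)}s$ amortized moves, however many vertices lie within that depth.

The paper makes three contributions. The first is a short proof of the planning conjecture. The second is a lookahead procedure that advances $b$ levels toward the goal, despite $b$ wrong predictions, in $2^{O(\alpha)}b\log(2b)$ moves. The third is an exploration algorithm that calls this procedure with a total budget of only $O(k)$, which answers the open question for doubling graphs.

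## 2 Preliminaries

Let $G=(V,E)$ be a finite, connected, undirected graph with unit edge lengths, a start $r$ and a goal $g$. Write $\operatorname{dist}$ for its metric and $B(x,R)$ for a closed ball. Set $d(v)=\operatorname{dist}(v,g)$ and $D=d(r)$. The predictions are a function $f:V\to\mathbb Z$. A vertex is *correct* if $f(v)=d(v)$ and *wrong* otherwise, and $k$ is the number of wrong vertices.

The *doubling constant* $\lambda=2^\alpha$ is the least number such that every ball of radius $R>0$ can be covered by $\lambda$ balls of radius $R/2$. We use two standard facts. The first follows by halving the radius until it is at most $\sigma/2$.

**Fact 2.1 (packing).** Let $0<\sigma\le R$. A subset of a ball of radius $R$ whose pairwise distances exceed $\sigma$ has at most $\lambda^{\lceil\log_2(2R/\sigma)\rceil}$ elements.

**Fact 2.2 (Vitali covering lemma).** Every finite family of bounded intervals has a pairwise disjoint subfamily whose total length is at least one third of the measure of the union.

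### 2.1 Planning and Exploration

The agent starts at $r$ and pays one unit for each move along an edge. It recognizes $g$ only by visiting it, and every algorithm below halts at that moment.

In *planning*, the agent knows $G$ and $f$. In *exploration*, visiting a vertex reveals its prediction, the identities of its neighbors, and their predictions.

Banerjee et al. (2023, Theorem 1.3) proved a lower bound of $\Omega(\Delta k)$ for both problems, using $\Delta$ paths of length $k$ joined at $r$. That graph has $\lambda=O(\Delta)$. Hence an overhead of order $2^\alpha k$ cannot be avoided.

## 3 Motivating Example

**Example 3.1 (Room and corridor).** Fix a dimension $p$. The room is the grid $\{0,\dots,k\}^p$, and $r$ is one of its corners. A corridor $r,w_1,\dots,w_k,g$ leads out of the room, so $D=k+1$. The corridor predicts $f(w_i)=D+i$, and all other predictions are correct. The doubling dimension is $O(p)$.

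No vertex within distance $k$ of $r$ predicts less than $D$. A lookahead of uniform depth must therefore reach depth $k$ before it sees an improvement, and it visits $\Omega(k^p)$ vertices. Yet depth is needed only in the corridor.

Volume distinguishes the two directions. Suppose that $y$ lies $i$ steps along a shortest path from $r$ to $g$. Every vertex within distance $i/2$ of $y$ has true distance at most $D-i/2$. Each such vertex that we visit either reports a large gain or is wrong. So, in the right direction, a lookahead must pass through a thin region, find evidence of progress, or use up errors. At each scale, the doubling property leaves only $2^{O(\alpha)}$ directions to try.

Depth alone is not enough. If the corridor is replaced by a small second room made of $k$ wrong vertices, the agent needs many visits at a small depth. It does not know which case it faces, so we give each depth scale its own budget.

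## 4 Volume-Based Adaptive Lookahead

We first apply the volume observation to a known graph. We then turn it into a lookahead procedure for unknown graphs, and finally place that procedure inside a greedy search. Complete proofs are in Appendix A.

### 4.1 Planning on a Known Graph

Following Banerjee et al. (2023), let
$$\varphi(x)=|\{y: f(y)\ne\operatorname{dist}(y,x)\}|$$
be the number of errors implied by placing the goal at $x$, and let $X_K=\{x:\varphi(x)\le K\}$. As in their algorithm, the agent tours $X_K$ for $K=0,1,2,4,\dots$. What is new is the bound on the tours.

**Theorem 4.1.** The planning problem can be solved deterministically at cost at most $D+28\lambda^4k$.

*Proof sketch.* Let $R$ be the diameter of $X_K$. All vertices within $R/5$ of one candidate distinguish it from some distant candidate, so there are at most $2K$ of them. At most $\lambda^4$ such balls cover $X_K$, and the agent can afford to traverse each of them entirely. See Appendix A.1. ∎

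### 4.2 Threshold-Based Multiscale Lookahead

A call to the procedure starts at a vertex $u$ and maintains three objects:

- a connected set $M$ of *marked* vertices, all visited during this call;
- a *center* $c\in M$;
- an estimate $q$ of $d(c)$.

Let $\operatorname{dist}_M$ denote distance in the induced subgraph $G[M]$. The agent knows this metric. It is at least $\operatorname{dist}$, and it can only decrease as $M$ grows.

The basic operation, $\mathrm{Probe}(y,s)$, tries to mark $s$ new vertices near $y$. We call it *full* if it does so.

**Lemma 4.2.** Start with $M=\{u\}$ and $c=u$. Suppose the center moves along edges of $G[M]$ for a total distance $\Lambda$. Suppose probes $\mathrm{Probe}(y,s)$ are requested adaptively, with $s\le T$ a power of two, $y\in M$, and $\operatorname{dist}_M(c,y)\le84s$. The probes can be implemented, each beginning and ending at the center, so that:

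1. A probe marks at most $s$ new vertices, and each such vertex $v$ has $\operatorname{dist}_M(y,v)\le7s$.
2. After a probe that is not full, $B(y,3s)\subseteq M$.
3. All probes together take $O(\Sigma+\Lambda\log(2T))$ moves, where $\Sigma$ is the sum of their scales $s$.

The implementation resumes truncated depth-first searches from stored fragments of earlier ones. This idea comes from the tethered exploration of Duncan, Kobourov, and Kumar (2006). Here the fragments are shared among all scales, so that a wrong vertex is new to only one probe.

One difficulty is that $G[M]$ need not be doubling, since vertices that look far apart may be close in $G$. We therefore probe only where short distances are known exactly.

**Definition 4.3.** A vertex $y\in M$ is *$s$-eligible* if $\operatorname{dist}_M(c,y)\le84s$ and $B(y,s)\subseteq M$.

The agent can test this. Indeed, $B(y,s)\subseteq M$ holds exactly when no $v\in M$ with $\operatorname{dist}_M(y,v)<s$ has an unmarked neighbor. In that case the agent knows the ball $B(y,s)$.

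---

**Algorithm 1: Lookahead$(u,q_0,b)$**

1. Set $M\leftarrow\{u\}$, $c\leftarrow u$, $q\leftarrow q_0$, $J\leftarrow0$ and $T\leftarrow500b$.
2. For each *round* $t=1,\dots,T$:
   - **(a)** While some $y\in M$ with $\operatorname{dist}_M(c,y)\le84$ has an unmarked neighbor, run $\mathrm{Probe}(y,1)$.
   - **(b)** For each $s\in\{1,2,4,\dots\}$ dividing $t$, in increasing order, perform a *scan*. While some $s$-eligible $y$ is at distance more than $s$ from every vertex already probed in this scan:
     - Run $\mathrm{Probe}(y,s)$. Call a newly marked vertex $v$ a *voter* if
     $$f(v)\le q-11s. \tag{1}$$
     - If the probe is full and has at least $s/2$ voters, *jump*. That is, move the center to $y$ along a shortest path of $G[M]$, set $q\leftarrow q-4s$ and $J\leftarrow J+s$, and end the scan. If now $J>T$, go to Step 3.
   - **(c)** Set $q\leftarrow q+1$.
3. Walk back to $u$ and return $M$.

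---

Step 2(b) gives every scale the same total budget, as does the universal restart schedule of Luby, Sinclair, and Zuckerman (1993). Step 2(c) gradually repairs an estimate that false voters have pushed too low, much as LRTA\* raises its heuristic at a local minimum.

**Theorem 4.4.** Let $\rho=259\cdot500$, and let $b\ge1$ and $q_0$ be integers. Algorithm 1 makes $O(\lambda^9b\log(2b))$ moves, and every $v\in M$ satisfies $\operatorname{dist}_M(u,v)\le\rho b$. If $|d(u)-q_0|\le b$ and at most $b$ marked vertices are wrong, then the algorithm visits $g$ or marks a vertex $v$ with $d(v)\le q_0-b$.

*Proof sketch.* Follow a shortest path from the center through successive scans of scales $1,2,4,\dots$. Each scan either doubles the explored part of the path or makes a full probe next to it. Such a probe causes a jump or marks many wrong vertices. Jumps therefore lower $q$ faster than Step 2(c) raises it, apart from $O(b)$ rounds lost to errors. But $q$ cannot fall far below $q_0-b$ unless a correct vertex of that level is found. See Appendix A.3. ∎

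In Example 3.1, the call $\mathrm{Lookahead}(r,D,k+1)$ finds the goal in $O(k\log(k+1))$ moves for every fixed $p$.

### 4.3 Greedy Search with Adaptive Lookahead

The errors may form $k$ separate obstacles, so the agent cannot afford a budget of order $k$ whenever it gets stuck. Algorithm 2 starts with a constant budget at each obstacle. It doubles the budget until proportionally many vertices attest to progress. The absolute constant $C_0$ is fixed in Appendix A.4.

---

**Algorithm 2: Adaptive lookahead search**

For each *phase* $K=0,1,2,4,\dots$:

1. Visit $2K+1$ distinct vertices by depth-first search from the current vertex, and return to it. Let $q$ be the median of their predictions.
2. Repeat the following, where $u$ denotes the current vertex.
   - **Greedy step.** If $u$ has a neighbor $v$ with $f(v)=q-1$, move to $v$ and set $q\leftarrow q-1$.
   - **Episode.** Otherwise, make *attempts* with $m=1,2,4,\dots$ and $b=32m$:
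     - If the budgets $b$ of this phase would sum to more than $C_0K$, begin the next phase.
     - Set $M\leftarrow\mathrm{Lookahead}(u,q,b)$.
     - Call $v\in M$ a *witness* for $x\in M$ if $\operatorname{dist}_M(x,v)\le2m-2$ and $|f(v)-(q-b)|\le2m-2$.
     - If some $x$ has at least $m$ witnesses, move to $x$ along a shortest path of $G[M]$, set $q\leftarrow q-b$, and end the episode.

---

**Theorem 4.5.** Algorithm 2 solves the exploration problem at cost
$$D+O\bigl(\lambda^9\,k\log(k+1)\bigr).$$
It is deterministic and uses no knowledge of $D$, $k$, $\lambda$ or $|V|$. When $k=0$ its cost is exactly $D$.

*Proof sketch.* An episode can reach a large $m$ for two reasons. There may be $\Omega(m)$ errors within $O(m)$ levels of $q$. Since episodes traverse disjoint ranges of levels, Fact 2.2 bounds the total size of such episodes by $O(k)$. Otherwise $q$ was inaccurate by $\Omega(m)$, and the episode removes a constant fraction of that inaccuracy. A potential argument charges the second kind of episode to the first. See Appendix A.4. ∎

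## 5 Discussion

On doubling graphs, each wrong prediction costs $2^{O(\alpha)}$ extra moves when the instance is known, and $2^{O(\alpha)}\log(k+1)$ when it is not. The first bound is the one conjectured by Banerjee et al. (2023). The second supplies the exploration guarantee they asked for, with a better dependence on $k$ than their planning bound. Neither depends on the size of the graph or on the magnitudes of the errors.

We have not determined whether the logarithm is necessary. It arises because all depth scales receive equal budgets, so removing it would seem to require learning which scale hides the obstacle. We have also made no attempt to optimize the absolute constants, which are large, or the powers of $\lambda$. Finally, the proofs use unit edge lengths to convert volume into walking distance, and they do not cover weighted graphs.

## A Proofs

### A.1 Proof of Theorem 4.1

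**Bounding one tour.** Say that $y$ *separates* $x$ and $x'$ if $\operatorname{dist}(y,x)\ne\operatorname{dist}(y,x')$. Such a $y$ is counted in $\varphi(x)$ or in $\varphi(x')$. Hence at most $2K$ vertices separate any two members of $X_K$.

Let $X_K$ be nonempty, with diameter $R$. A shortest path realizing the diameter has $R+1$ vertices, and at most one of them fails to separate its endpoints. Thus $R\le2K$. If $R=0$, there is only one vertex to visit, so assume $R>0$.

By the triangle inequality, each $x\in X_K$ has some $x'\in X_K$ with $\operatorname{dist}(x,x')\ge R/2$. Every $y\in B(x,R/5)$ satisfies
$$\operatorname{dist}(y,x')\ge 3R/10>\operatorname{dist}(y,x),$$
and so separates $x$ and $x'$. Therefore $|B(x,R/5)|\le2K$.

Let $Z\subseteq X_K$ be a maximal set with pairwise distances exceeding $R/5$. Fact 2.1 gives $|Z|\le\lambda^4$, and the balls $B(z,R/5)$ for $z\in Z$ cover $X_K$. Each ball induces a connected subgraph.

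Starting anywhere in $X_K$, the agent goes to each $z$ in turn, in at most $2K$ moves. It then tours a spanning tree of the ball around $z$, in at most $4K$ moves. This visits all of $X_K$ in at most $6\lambda^4K$ moves, and ends in $X_K$.

**Bounding the total cost.** Let $K^*\le2k$ be the first value in $0,1,2,4,\dots$ that is at least $k$. The sets $X_K$ are nested, and $g\in X_{K^*}$ because $\varphi(g)=k$.

The agent first walks to a vertex of the first nonempty $X_K$. That vertex is within $2K^*$ of $g$, so the walk costs at most $D+2K^*$. The tours cost at most $12\lambda^4K^*$ in total. The sum is at most $D+28\lambda^4k$. ∎

### A.2 Proof of Lemma 4.2

**The implementation.** Let $\Gamma(0),\Gamma(1),\dots,\Gamma(e)=c$ be the walk made by the center so far. We maintain a collection of *pieces*. A piece is a path in $G[M]$ together with a *rank* $\sigma$, which is a power of two, and an *anchor* $a\in\{0,\dots,e\}$. There are two invariants.

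- **(I1)** A piece has at most $\sigma$ vertices, each within $\operatorname{dist}_M$-distance $91\sigma$ of $\Gamma(a)$.
- **(I2)** Every marked vertex with an unmarked neighbor lies on a piece.

Initially the only piece is $\{u\}$, with rank $1$ and anchor $0$.

To *clear* a piece, the agent walks along it. From each of its vertices the agent runs a depth-first search through unmarked vertices, marking them as it goes. The piece is then deleted.

In $\mathrm{Probe}(y,s)$ the agent walks to $y$. As long as some piece $P$ has a vertex $v$ with $\operatorname{dist}_M(y,v)\le3s$, it acts according to the rank $\sigma$ of $P$.

- **Large, $\sigma>s$.** Split $P$ into at most two paths of at most $\sigma/2$ vertices each. Give them rank $\sigma/2$ and anchor $e$. This takes no moves.
- **Medium, $s/91<\sigma\le s$.** Clear $P$ and return to $y$.
- **Small, $\sigma\le s/91$.** Let $[js,(j+1)s)$, with $j$ an integer, be the *window* containing the anchor of $P$. Clear all pieces of rank at most $s/91$ anchored in this window, in the order of their anchors, and return to $y$. We call this a *batch*.

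The probe is interrupted as soon as it marks its $s$-th new vertex. The piece being cleared is then kept. The newly marked vertices on the depth-first stack become a new piece, with rank $s$ and anchor $e$. Whether or not it was interrupted, the probe ends by returning to $c$. It terminates because every completed iteration splits or deletes a piece.

**Correctness.** All distances in this paragraph are in $G[M]$. A medium piece being cleared lies within $4s$ of $y$. A piece in a batch lies within $3s+s+s+s=6s$ of $y$: go to $P$, then to its anchor, then along the window, and then to the piece. At most $s$ vertices are newly marked, so all of them lie within $7s$ of $y$. This proves part 1.

A piece created by an interruption lies within $84s+7s=91s$ of $c$. In a split we have $s\le\sigma/2$, so both halves lie within $87s+\sigma\le91(\sigma/2)$ of $c$. Hence (I1) is preserved.

A vertex whose depth-first search has finished has no unmarked neighbor. This covers the vertices of deleted pieces and the new vertices that are not on the stack. Hence (I2) is preserved.

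If the probe is not full, it ends with no piece meeting the $\operatorname{dist}_M$-ball of radius $3s$ around $y$. By (I2), every vertex of that ball has all its neighbors marked. Induction along shortest paths of $G$ from $y$ gives $B(y,3s)\subseteq M$. This proves part 2.

**Bounding the number of moves.** Splitting does not increase the total rank, and a probe adds at most $s$ to it. The deleted pieces therefore have total rank at most $1+\Sigma$.

In each probe, the trip to $y$, the final return, the depth-first searches, and the work on an interrupted piece cost $O(s)$. Apart from depth-first searches, clearing a medium piece costs $O(s)=O(\sigma)$.

Within a batch, consider consecutive pieces with ranks $\sigma,\sigma'$ and anchors $a\le a'$. Moving between them costs at most $91\sigma+(a'-a)+91\sigma'$. A batch thus costs $O(\sigma)$ per piece, plus an overhead of $O(s)$. Everything except these overheads sums to $O(\Sigma)$.

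A probe has at most one interrupted batch. It also has at most one completed batch in the window containing $e$, because the pieces it creates have rank at least $s$. These overheads sum to $O(\Sigma)$.

Every other batch is completed in a window lying entirely before $e$. No new piece is ever anchored in such a window, so this happens at most once per window and scale. At scale $s$ there are at most $\Lambda/s$ such windows, with total overhead $O(\Lambda)$. There are at most $\log_2(2T)$ scales, which proves part 3. ∎

### A.3 Proof of Theorem 4.4

**Bounding the number of moves.** Every probe in Step 2(a) is full. Otherwise it would mark nothing and still leave $B(y,3)\subseteq M$, although $y$ has an unmarked neighbor. Each such probe therefore marks a new vertex of $B(c,91)$. By Fact 2.1 with $\sigma=1/2$, there are at most $\lambda^9$ of these probes per round.

The vertices probed in a scan of scale $s$ lie in $B(c,84s)$, and their pairwise distances in $G$ exceed $s$. So there are at most $\lambda^8$ of them. There are at most $T/s$ scans of scale $s$, and hence
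$$\Sigma\le\lambda^9T+\lambda^8T\log_2(2T).$$

The stopping rule ensures $J\le2T$, so the center travels $\Lambda\le168T$. Lemma 4.2 now gives the bound on the number of moves. Each vertex is marked within $\operatorname{dist}_M$-distance $91T$ of the center, and so within $259T=\rho b$ of $u$.

For the rest of the proof, assume that $|d(u)-q_0|\le b$ and that at most $b$ marked vertices are wrong. Suppose for contradiction that $g$ is not visited and that
$$d(v)>q_0-b\qquad\text{for every marked } v. \tag{2}$$

**Bounding the jumps.** Call a jump *honest* if at least one of its voters $v$ is correct. For such a jump, (1) and Lemma 4.2 give
$$d(y)\le d(v)+7s\le q-4s.$$
Thus, just after an honest jump, $d(c)\le q$ and $q\ge d(v)>q_0-b$.

A dishonest jump of scale $s$ has at least $s/2$ wrong voters, and each vertex is newly marked only once. So the scales of the dishonest jumps sum to at most $2b$, and together these jumps lower $q$ by at most $8b$.

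It follows that $q\ge q_0-9b$ at all times. Since also $q\le q_0+T-4J$, we always have
$$J\le(T+9b)/4. \tag{3}$$
In particular, $J$ never exceeds $T$, and all $T$ rounds are executed.

**Bounding the rounds with a low estimate.** Call a round *bad* if $d(c)>q$ at its start. Consider the deficit $\max\{0,d(c)-q\}$. It is initially at most $b$, and an honest jump resets it to zero. A dishonest jump of scale $s$ increases it by at most $84s+4s$, so its total increase is at most $176b$.

If round $t\ge2$ is bad, then Step 2(c) of round $t-1$ decreased the deficit by one. The number of bad rounds is therefore at most $1+177b\le178b$.

**Progress in the other rounds.** Fix a round $t_0$ that is not bad. Let $v_0$ and $q_1$ be the center and the estimate at its start. Let $v_0,v_1,\dots$ be a shortest path to $g$, so that $d(v_i)\le q_1-i$. Since $g$ is unmarked, every marked $v_i$ has a successor on this path.

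For a power of two $s$, let $t(s)$ be the first multiple of $s$ that is at least $t_0$. Then $t(s)-t_0+1\le s$. If $t(s)\le T$, let $S_s$ be the scan of scale $s$ in round $t(s)$. The scans $S_1,S_2,S_4,\dots$ occur in this order.

Consider the period from the start of round $t_0$ to the end of $S_s$. Let $J_s$ be the increase of $J$ in this period, and let $W_s$ be the number of wrong vertices marked in it. Say that $s$ *closes* if $J_s+W_s\ge s/2$.

**Claim.** If $t(s)\le T$ and none of $1,2,4,\dots,s$ closes, then after $S_s$ the vertices $v_0,\dots,v_{42s}$ are marked and $B(v_{42s},2s)\subseteq M$.

*Proof.* We use induction on the scale. Before $S_s$, the vertices $v_0,\dots,v_{21s}$ are marked and $B(v_{21s},s)\subseteq M$. For $s=1$ this holds because Step 2(a) of round $t_0$ marks all of $B(v_0,84)$. For $s>1$ it is the claim for $s/2$.

Since $s$ does not close, $J_s<s/2$ and $W_s<s/2$. So $S_s$ contains no jump, and when it ends, every $s$-eligible vertex is within distance $s$ of a vertex probed in it. Moreover, throughout $S_s$,
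$$\operatorname{dist}_M(c,v_0)\le84J_s<42s,\qquad q\ge q_1-4J_s>q_1-2s .$$

Take $M$ as it stands at the end of $S_s$, and proceed through $i=21s,\dots,42s$. Suppose that $v_0,\dots,v_i$ are marked and that $B(v_i,s)\subseteq M$. Then $\operatorname{dist}_M(c,v_i)\le84s$, so $v_i$ is $s$-eligible. It is therefore within distance $s$ of some $y$ probed in $S_s$.

Each vertex $v$ newly marked by that probe is within $8s$ of $v_i$. Hence
$$d(v)\le q_1-21s+8s<q-11s,$$
so $v$ is a voter if it is correct. Fewer than $s/2$ of these vertices are wrong. Had the probe been full, it would therefore have caused a jump.

So the probe was not full, and $B(v_i,2s)\subseteq B(y,3s)\subseteq M$. This implies $B(v_{i+1},s)\subseteq M$, which lets us continue with $i+1$. The case $i=42s$ gives the claim. ∎

**Counting the rounds.** Partition the rounds from left to right. Let $t_0$ be the first unassigned round. There are three cases.

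- If $t_0$ is bad, it forms a part by itself.
- If $t_0$ is not bad and some $s$ with $t(s)\le T$ closes, the rounds $t_0,\dots,t(s)$ form a part. Its length is at most $s\le2(J_s+W_s)$. These parts are disjoint, so their total length is at most $2(J+b)$, where $J$ has its final value.
- Otherwise, all remaining rounds form the last part. Let $s$ be the largest power of two with $t(s)\le T$. The claim and (2) give
$$q_0-b<d(v_{42s})\le q_1-42s\le q_0+T-42s.$$
Since $t(2s)>T$, this part has fewer than $2s<(T+b)/21$ rounds.

Using (3) and $T=500b$, we conclude that
$$500b=T\le178b+\frac{T+9b}{2}+2b+\frac{T+b}{21}<459b,$$
a contradiction. ∎

### A.4 Proof of Theorem 4.5

If $k=0$, phase $0$ follows a shortest path to $g$. Assume from now on that $k\ge1$. Between the greedy steps and episodes of a phase, let $z=|d(u)-q|$, where $u$ is the current vertex. Set
$$C_1=2+96\rho(\rho+1),\qquad C_0=320C_1 .$$

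**When an attempt succeeds.** We first prove the following statement.

> $(\ast)$ If $z\le16m$ and the attempt with parameter $m$ marks fewer than $m$ wrong vertices, then it visits $g$ or ends the episode.

Suppose it does not visit $g$. By Theorem 4.4, $M$ contains a vertex of true distance at most $q-b$. It also contains $u$, and $d(u)\ge q-b/2$. Since $G[M]$ is connected, some $x\in M$ has $d(x)=q-b$, and $|M|>b/2=16m$.

The first $2m-1$ vertices of a breadth-first search from $x$ in $G[M]$ lie within $\operatorname{dist}_M$-distance $2m-2$ of $x$. At least $m$ of them are correct, and each correct one is a witness for $x$. This proves $(\ast)$.

Now fix a phase with $K\ge k$, and imagine running it without its budget limit. We show that the limit is never exceeded. All sums below refer to an arbitrary finite initial part of this run.

**Bounding the dense episodes.** The *size* of a completed episode is its final value of $m$. For an episode of size $m$ that starts with estimate $q$, put
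$$I=(q-32m,\;q],\qquad I^*=[q-32\rho m,\;q+32\rho m].$$
Call the episode *dense* if at least $m/2$ wrong vertices $v$ have $f(v)\in I^*$ or $d(v)\in I^*$. Otherwise call it *sparse*.

An episode lowers $q$ by $32m$, and $q$ never increases within a phase of Algorithm 2. The intervals $I$ are therefore pairwise disjoint.

Apply Fact 2.2 to the intervals $I^*$ of the dense episodes. A wrong vertex is counted by at most two intervals of the disjoint subfamily, so the sizes in that subfamily sum to at most $4k$. Since $I\subseteq I^*$,
$$32\sum_{\text{dense}}m\le3\cdot64\rho\cdot4k,\qquad\text{that is,}\qquad\sum_{\text{dense}}m\le24\rho k. \tag{4}$$

**Bounding the sparse episodes.** Use the potential $\Psi=\lceil z/8\rceil$. We first show that a sparse episode of size $m$ starts with $\Psi\ge m$.

- Let $m=1$. If $z=0$, then $u\ne g$ has a neighbor of true distance $q-1$. That neighbor is wrong, because no greedy step was available, and so the episode is dense. Hence $z\ge1$.
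- Let $m\ge2$. The attempt with parameter $m/2$ failed. If $z\le8m$, then by $(\ast)$ it marked at least $m/2$ wrong vertices. By Theorem 4.4, each of them satisfies $|d(v)-q|\le8m+16\rho m\le32\rho m$, and so the episode is dense. Hence $z>8m$.

Next, all witnesses of the final attempt have their predictions in $I^*$. In a sparse episode one of them must therefore be correct, which gives
$$|d(x)-(q-b)|\le4(m-1).$$
The episode thus ends with $\Psi\le\lceil(m-1)/2\rceil\le m/2$. So every sparse episode lowers $\Psi$ by at least $m/2$.

It remains to bound the initial value of $\Psi$ and its increases.

- The $2K+1$ vertices of Step 1 lie within distance $2K$ of $u$, and a majority of them are correct. So initially $z\le2K$ and $\Psi\le K$.
- A greedy step into a correct vertex sets $z=0$. A greedy step into a wrong vertex raises $z$ by at most $2$, and $\Psi$ by at most $1$. There are at most $k$ steps of the latter kind, since the greedy steps of a phase enter vertices with distinct predictions.
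- A dense episode raises $z$ by at most $\rho b+b$, and so raises $\Psi$ by at most $4(\rho+1)m$.

By (4), the initial value and all increases sum to at most $C_1K$. Consequently,
$$\sum_{\text{sparse}}m\le2C_1K,\qquad\text{and}\qquad z\le8C_1K\ \text{ throughout the phase.} \tag{5}$$

**Termination.** By $(\ast)$ and (5), any attempt with $m\ge C_1K$ succeeds. So every attempt, including those of an unfinished episode, has $m\le2C_1K$. By (4) and (5), the sizes of the completed episodes sum to at most $3C_1K$. The budgets within one episode sum to less than $64$ times its last value of $m$.

All budgets of the phase therefore sum to at most $64\cdot5C_1K=C_0K$, and the phase is never cut off. It has finitely many attempts, and its greedy steps enter distinct vertices. Hence it ends, which it can do only by visiting $g$. Thus Algorithm 2 runs $O(\log(k+1))$ phases, all with $K\le2k$.

**Bounding the total cost.** Call a move *good* if it is a greedy step that starts with $z=0$ and enters a correct vertex. A good move lowers $d$ by exactly one. Let $N$ be the number of all other moves. Each of those raises $d$ by at most one, so there are at most $D+N$ good moves, and the total cost is at most $D+2N$.

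Consider any phase $K$, including one with $K<k$. Its budgets sum to at most $C_0K$. By Theorem 4.4, Step 1 and the episodes take $O(\lambda^9K\log(K+1))$ moves.

At most $k$ greedy steps of the phase enter wrong vertices. Any other greedy step that is not good starts with $z>0$. It must therefore directly follow Step 1, an episode, or a greedy step into a wrong vertex. So the phase has $O(k+K)$ greedy steps that are not good.

Summing over $K=0,1,2,4,\dots$ up to $2k$ gives $N=O(\lambda^9k\log(k+1))$. ∎
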